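# Least Trimmed Squares with leverage: a short proof of the oracle property

Claude

*Autonomous unpublished manuscript*

## Abstract

Berenguer-Rico and Nielsen (2023) showed that Least Trimmed Squares (LTS) has the same first-order expansion as least squares on the 'good' observations. They assume that the 'good' observations form a majority of known size, that 'outlier' errors are asymptotically at least as large as the extreme 'good' errors, and that certain moment, tail and non-degeneracy conditions hold. This note gives a short proof of their theorem under the same assumptions. Each retained 'outlier' is paired with a discarded 'good' observation, which yields one deterministic inequality. Applied once, the inequality turns boundedness into consistency. Applied again, it gives the expansion.

## 1 Introduction

A small cluster of leverage points can determine an ordinary least squares (OLS) fit. The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) guards against this by retaining only the $h$ out of $n$ observations that can be fitted best. Since the data choose the retained set, it is not obvious that OLS inference on that set is valid.

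Berenguer-Rico, Johansen and Nielsen (2023) proposed a model in which 'outlier' errors fall beyond the range of the 'good' errors, and analysed the location-scale case. Berenguer-Rico and Nielsen (2023), henceforth BN, treated regression with leverage. Their main result, Theorem 3.4, is an oracle property: under Assumptions 3.1–3.3 below, the LTS regression and scale estimators agree to first order with OLS on the unknown 'good' set.

BN compare the LTS criterion across subsets. They first prove boundedness and then a slow rate for the share of wrong classifications. Next, they improve that rate by showing that the criterion is too large on an intermediate range of subsets. Finally, they expand the two estimators. The last two stages rest on nine lemmas.

The proof given here compares individual residuals instead. At an LTS solution, no retained observation has a larger absolute residual than a discarded one. This bounds both the number and the size of the wrongly classified observations, and hence their effect on the sample second moments. All statistics in the theorem are smooth functions of those moments. BN's slow-rate theorem, their uniform expansions of the criterion and their separate arguments for the two estimators are then unnecessary. None of their results is used.

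Several ingredients are known. The ordering of residuals underlies the algorithms of Hawkins (1994) and Rousseeuw and Van Driessen (2006). Bhatia, Jain and Kar (2015) and Shen and Sanghavi (2019) alternate between bounds on selection error and on estimation error when analysing iterative trimming algorithms. The boundedness step shortens the counting argument of BN, which builds on Johansen and Nielsen (2019). Setting aside the observations beyond an intermediate order statistic is also taken from BN. What this note adds is the pairing inequality in Lemma 3.2 and its twofold use.

BN's paper has a journal version and a sequel on cointegration (Berenguer-Rico and Nielsen, 2025, 2026). I have not been able to consult the proofs in those two papers. All numbering and comparisons refer to the 2023 text.

Section 2 sets out the estimator and the model. Section 3 states the assumptions and results. Section 4 gives an example, and Section 5 concludes. All proofs of the results in Section 3 are in Appendix A.

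## 2 The estimator and the model

The data satisfy

$$y_i=x_i'\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\sigma>0$ and $x_i$ has fixed dimension $p$. The regressors include any normalization and may depend on $n$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\#$ for cardinality. Matrix square roots are symmetric and positive definite.

For a subset $\zeta\subset\{1,\dots,n\}$ with $h$ elements, define

$$\hat\Sigma_\zeta=\frac1h\sum_{i\in\zeta}x_ix_i',\qquad \hat\beta_\zeta=\hat\Sigma_\zeta^{-1}\frac1h\sum_{i\in\zeta}x_iy_i,\qquad \hat\sigma^2_\zeta=\frac1h\sum_{i\in\zeta}(y_i-x_i'\hat\beta_\zeta)^2 . \tag{2.2}$$

As in BN, each $\hat\Sigma_\zeta$ is taken to be invertible. Let $\mathcal M_n$ be the collection of $h$-subsets minimizing $\hat\sigma_\zeta^2$. Every $\zeta\in\mathcal M_n$ gives an LTS estimator, and the results hold uniformly over $\mathcal M_n$.

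The 'good' observations form an unknown $h$-subset $\zeta_n$, and the others are 'outliers'. The two groups are distinguished by the size of their errors relative to

$$m_n=\min\Big\{\big|\min_{i\in\zeta_n}\varepsilon_i\big|,\ \big|\max_{i\in\zeta_n}\varepsilon_i\big|\Big\}. \tag{2.3}$$

No independence or distributional form is imposed.

## 3 LTS asymptotics

Assumptions 3.1–3.3 are those of BN, with their numbering.

### 3.1 Boundedness

**Assumption 3.1.** Suppose

(i) $h/n\to\lambda>1/2$.

(ii) $h^{-1}\sum_{i\in\zeta_n}\varepsilon_i^2=O_P(1)$.

(iii) For some $0<\xi<2-\lambda^{-1}$, the function

$$F_{nh}(a)=\max_{\zeta:\#\zeta=h}\ \sup_{|v|=1}\ h^{-1}\#\{i\in\zeta:|x_i'v|\le a\}$$

satisfies $P\{F_{nh}(a)>\xi\}\to0$ as $(a,n)\to(0,\infty)$.

Denote the largest scaled estimation error by

$$B_n=\max_{\zeta\in\mathcal M_n}|\hat\beta_\zeta-\beta|/\sigma .$$

**Lemma 3.1.** *Suppose Assumption 3.1. Then $\|\hat\Sigma_{\zeta_n}^{-1}\|=O_P(1)$ and $B_n=O_P(1)$.*

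### 3.2 Selection of 'good' observations

For constants $c,\gamma>0$, define the counts

$$N_n=\#\{i\in\zeta_n:|\varepsilon_i|>cm_n\}+\#\{j\notin\zeta_n:|\varepsilon_j|\le(c+2\gamma)m_n\},$$

$$K_n=\#\{i\le n:|x_i|B_n>\gamma m_n\}.$$

Apart from $N_n$ exceptions, a gap of width $2\gamma m_n$ separates the absolute errors of the two groups. Apart from $K_n$ exceptions, estimation moves a scaled residual by at most half of that gap. Define also

$$T_n=\frac{\max_{i\in\zeta_n}|\varepsilon_i|+\max_{i\le n}|x_i|}{m_n},\qquad w_i=\begin{pmatrix}x_i\\ \varepsilon_i\end{pmatrix},\qquad W_\zeta=\frac1h\sum_{i\in\zeta}w_iw_i' .$$

The next result is deterministic.

**Lemma 3.2.** *Suppose $m_n>0$. Then $\#(\zeta\setminus\zeta_n)\le N_n+K_n$ for all $\zeta\in\mathcal M_n$, and*

$$\Delta_n:=\max_{\zeta\in\mathcal M_n}\|W_\zeta-W_{\zeta_n}\|\le 2T_n^2(1+2B_n)^2\,\frac{m_n^2(N_n+K_n)}{h}. \tag{3.1}$$

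### 3.3 Tail conditions

The remaining assumptions control the right-hand side of (3.1).

**Assumption 3.2.** Suppose

(i) $\min_{j\notin\zeta_n}\varepsilon_j^2\ge m_n^2\{1+o_P(1)\}$.

(ii) $\|\sum_{i=1}^nx_ix_i'\|=O_P(n)$.

(iii) $\hat\beta_{\zeta_n}=O_P(1)$.

**Assumption 3.3.** Order the values $\varepsilon_i^2$, $i\in\zeta_n$, as $\psi_1\le\dots\le\psi_h$. Order the values $\ell_j=x_j'(h\hat\Sigma_{\zeta_n})^{-1}x_j$, $j\le n$, as $\phi_1\le\dots\le\phi_n$. Suppose

(i) The 'good' errors satisfy

- (a) $1/m_n^2=o_P(1)$;
- (b) $\psi_h/m_n^2=O_P(1)$;
- (c) for each $0<\rho<1$ there is a $C_\rho<1$ with $\psi_{h-\lfloor h^\rho\rfloor}/m_n^2\le C_\rho+o_P(1)$;
- (d) $m_n^2=o_P(n^\eta)$ for some $0<\eta<1/2$.

(ii) The regressors satisfy

- (a) for each $\delta>0$ there is an $r\in(0,1-\eta)$ with $\phi_{n-\lfloor n^r\rfloor}/\phi_n\le\delta+o_P(1)$;
- (b) $\phi_n=O_P(m_n^2/h)$.

(iii) $(h\hat\Sigma_{\zeta_n})^{1/2}(\hat\beta_{\zeta_n}-\beta)=O_P(1)$.

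These two assumptions are used only through the following consequences.

**Lemma 3.3.** *Suppose Assumptions 3.1–3.3. Then*

*(a) $\|\hat\Sigma_{\zeta_n}\|=O_P(1)$ and $\hat\beta_{\zeta_n}-\beta=o_P(1)$;*

*(b) $T_n=O_P(1)$;*

*(c) $m_n^2\,\#\{i\le n:|x_i|>\delta m_n\}=o_P(h)$ for every $\delta>0$;*

*(d) $m_n^2N_n=o_P(h^{1/2})$ for some choice of $c,\gamma>0$.*

### 3.4 Main result

The following is Theorem 3.4 of BN.

**Theorem 3.4.** *Suppose Assumptions 3.1–3.3. Then*

$$\text{(a)}\quad \max_{\zeta\in\mathcal M_n}h^{1/2}\,|\hat\sigma_\zeta^2-\hat\sigma_{\zeta_n}^2|=o_P(1),$$

$$\text{(b)}\quad \max_{\zeta\in\mathcal M_n}\Big|\Big(\sum_{i\in\zeta}x_ix_i'\Big)^{1/2}(\hat\beta_\zeta-\beta)-\Big(\sum_{i\in\zeta_n}x_ix_i'\Big)^{1/2}(\hat\beta_{\zeta_n}-\beta)\Big|=o_P(1).$$

The proof applies (3.1) twice, along the chain

$$B_n=O_P(1)\ \Rightarrow\ \Delta_n=o_P(1)\ \Rightarrow\ B_n=o_P(1)\ \Rightarrow\ \Delta_n=o_P(h^{-1/2}).$$

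**Remark 3.1.** The selection rate in BN's Theorem 3.3 is a by-product. The proofs show that $P(K_n=0)\to1$, and that for any small $\rho>0$ one can choose $c,\gamma$ with $P(N_n\le h^\rho)\to1$. By Lemma 3.2, with probability tending to one, no minimizer retains more than $h^\rho$ 'outliers'.

**Remark 3.2.** The proof of Theorem 3.4 needs only Assumption 3.1 and properties (a)–(d) of Lemma 3.3. In these properties, $m_n$ may be any positive sequence. In Assumption 3.1(iii), only the term $\zeta=\zeta_n$ of the maximum is used.

## 4 An example with leverage

The conditions in Remark 3.2 can be checked without extreme value theory.

**Example 4.1.** Let $\zeta_n$ be non-random, $h/n\to\lambda>1/2$ and $x_i=(1,z_i)'$. For $i\in\zeta_n$, let the $z_i$ be uniform on $[0,1]$ and the $\varepsilon_i$ standard normal, all independent. Let the 'outliers' share a fixed regressor value $z^*$ and satisfy $|\varepsilon_j|>d(\log n)^{1/2}$ for some $d>1$.

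Use $(\log n)^{1/2}$ in place of $m_n$, and take $1<c<d$ and $\gamma=(d-c)/2$. Assumption 3.1(ii) and property (a) follow from the law of large numbers. The regressors are bounded, which gives (c). The bound $P(|\varepsilon_i|>t)\le2e^{-t^2/2}$ then gives (b). It also gives $EN_n\le2n^{1-c^2/2}$, and hence (d).

For Assumption 3.1(iii), let $v=(v_0,v_1)'$ be a unit vector and $a<1/3$. The set $\{z\in[0,1]:|v_0+v_1z|\le a\}$ is empty if $|v_1|\le1/2$. Otherwise it lies in an interval of length $4a$. By the Glivenko–Cantelli theorem, the share of 'good' observations in this set is at most $4a+o_P(1)$, uniformly in $v$.

The conclusions of Theorem 3.4 therefore hold, even if almost half of the sample sits at one leverage point.

## 5 Discussion

Global optimality of LTS enters only in the boundedness step. After that, it suffices that a subset consists of the $h$ smallest absolute residuals of its own least squares fit.

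The proof also explains the exponents in BN's assumptions. Each wrong classification changes the sample moments by $O_P(m_n^2/h)$. The condition $r<1-\eta$ makes the total effect of $n^r$ large regressors vanish, which gives consistency. The condition $\eta<1/2$ makes the effect of $h^\rho$ large 'good' errors $o_P(h^{-1/2})$ for small $\rho$, which gives the expansion. As in BN, the number $h$ is treated as known.

## A Proofs

Replacing $y_i$ by $(y_i-x_i'\beta)/\sigma$ leaves $\mathcal M_n$ unchanged. It turns $\hat\beta_\zeta$ into $(\hat\beta_\zeta-\beta)/\sigma$ and $\hat\sigma_\zeta^2$ into $\hat\sigma_\zeta^2/\sigma^2$. Thus, take $\beta=0$ and $\sigma=1$ throughout. For a given minimizer $\zeta$, write $e_i=\varepsilon_i-x_i'\hat\beta_\zeta$ for $i=1,\dots,n$.

### A.1 Boundedness

**Proof of Lemma 3.1.** Fix $0<\kappa<2-\lambda^{-1}-\xi$. For large $n$, every $h$-subset $\zeta$ satisfies

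$$\#(\zeta\cap\zeta_n)\ge2h-n\ge(\xi+\kappa)h.$$

Given $\epsilon>0$, choose $a>0$ so that $F_{nh}(a)\le\xi$ with probability at least $1-\epsilon$ for large $n$. On this event, for any unit vector $v$, at most $\xi h$ indices in $\zeta_n$ have $|x_i'v|\le a$. Hence

$$\sum_{i\in\zeta\cap\zeta_n}(x_i'v)^2\ge\kappa a^2h|v|^2\qquad\text{for all }\zeta\text{ and all }v\in\mathbb R^p. \tag{A.1}$$

Taking $\zeta=\zeta_n$ gives $\|\hat\Sigma_{\zeta_n}^{-1}\|\le1/(\kappa a^2)$.

A minimizer $\zeta$ has $\sum_{i\in\zeta}e_i^2\le h\hat\sigma_{\zeta_n}^2\le\sum_{i\in\zeta_n}\varepsilon_i^2$. Taking $v=\hat\beta_\zeta$ in (A.1) gives

$$\kappa a^2h|\hat\beta_\zeta|^2\le\sum_{i\in\zeta\cap\zeta_n}(\varepsilon_i-e_i)^2\le4\sum_{i\in\zeta_n}\varepsilon_i^2 .$$

The last sum does not depend on $\zeta$ and is $O_P(h)$ by Assumption 3.1(ii). ∎

### A.2 Selection of 'good' observations

**Proof of Lemma 3.2.** Let $\zeta\in\mathcal M_n$. The sets $\zeta_n\setminus\zeta$ and $\zeta\setminus\zeta_n$ have the same size. Match them into disjoint pairs $(i,j)$, where $i$ is a discarded 'good' index and $j$ is a retained 'outlier'.

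Each pair has $|e_j|\le|e_i|$. Otherwise, exchanging $j$ for $i$ would strictly reduce the sum of squares at $\hat\beta_\zeta$, and refitting could not increase it. The triangle inequality now gives

$$|\varepsilon_j|\le|\varepsilon_i|+|x_i|B_n+|x_j|B_n . \tag{A.2}$$

*(a) The number of pairs.* Suppose neither member of a pair is counted in $N_n$ or in $K_n$. Then the left side of (A.2) exceeds $(c+2\gamma)m_n$ while the right side does not, which is impossible. Thus, there are at most $N_n+K_n$ pairs.

*(b) The size of a pair.* By definition, $|w_i|\le T_nm_n$. By (A.2),

$$|w_j|\le|x_j|+|\varepsilon_j|\le T_nm_n(1+2B_n).$$

Finally, $h(W_\zeta-W_{\zeta_n})$ is the sum over pairs of $w_jw_j'-w_iw_i'$. Each term has norm at most $|w_i|^2+|w_j|^2$, and (3.1) follows. ∎

### A.3 Tail conditions

Assumption 3.3(ia) gives $P(m_n>0)\to1$. From here on, work on that event.

**Proof of Lemma 3.3.** (a) The first claim follows from Assumptions 3.1(i) and 3.2(ii). Assumption 3.3(iii) and Lemma 3.1 give $|\hat\beta_{\zeta_n}|\le h^{-1/2}\|\hat\Sigma_{\zeta_n}^{-1}\|^{1/2}O_P(1)=o_P(1)$.

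(b) Let $U_n=h\|\hat\Sigma_{\zeta_n}\|\phi_n/m_n^2$, which is $O_P(1)$ by (a) and Assumption 3.3(iib). For all $j\le n$,

$$|x_j|^2\le h\|\hat\Sigma_{\zeta_n}\|\,\ell_j=U_nm_n^2\,\ell_j/\phi_n . \tag{A.3}$$

Since $\ell_j\le\phi_n$, this bounds the regressors in $T_n$. Assumption 3.3(ib) bounds the errors.

(c) Given $\delta,\epsilon>0$, choose $A>0$ with $P(U_n>A)<\epsilon$ for large $n$. Assumption 3.3(iia), applied with $\delta^2/(2A)$, gives an $r<1-\eta$ such that $\phi_{n-\lfloor n^r\rfloor}/\phi_n\le\delta^2/A$ with probability tending to one. If also $U_n\le A$, then (A.3) shows that at most $n^r$ indices have $|x_j|>\delta m_n$. Now, $m_n^2n^r=o_P(h)$ by Assumption 3.3(id), and $\epsilon$ is arbitrary.

(d) Take any $0<\rho\le1/2-\eta$. Choose $0<c<1$ with $c^2>C_\rho$, and let $\gamma=(1-c)/3$, so that $c+2\gamma<1$. With probability tending to one, the first count in $N_n$ is at most $h^\rho$ by Assumption 3.3(ic), and the second is zero by Assumption 3.2(i). Finally, $m_n^2h^\rho=o_P(h^{1/2})$ by Assumption 3.3(id). ∎

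### A.4 Main result

**Proof of Theorem 3.4.** *Step 1: reduction to second moments.* For symmetric matrices

$$W=\begin{pmatrix}\Sigma&u\\u'&s\end{pmatrix}\quad\text{with }\Sigma\text{ positive definite,}$$

define $g(W)=(\Sigma^{-1}u,\ s-u'\Sigma^{-1}u,\ \Sigma^{-1/2}u)$. Then

$$g(W_\zeta)=\big(\hat\beta_\zeta,\ \hat\sigma_\zeta^2,\ \hat\Sigma_\zeta^{1/2}\hat\beta_\zeta\big).$$

The map $g$ is continuously differentiable. For the square root, this follows from the inverse function theorem: the derivative $H\mapsto RH+HR$ of $R\mapsto R^2$ is invertible when $R$ is positive definite. Hence $g$ is Lipschitz on each compact, convex set

$$\mathcal C_A=\{W:\|W\|\le A,\ \Sigma\ge A^{-1}I_p\},\qquad A\ge1.$$

By Lemma 3.3(a) and Assumption 3.1(ii), $\|W_{\zeta_n}\|\le\operatorname{tr}W_{\zeta_n}=O_P(1)$. Together with Lemma 3.1, this shows that $W_{\zeta_n}\in\mathcal C_A$ with probability arbitrarily close to one for large $A$ and $n$. If also $\Delta_n\le1/(2A)$, then $W_\zeta\in\mathcal C_{2A}$ for every $\zeta\in\mathcal M_n$. Consequently, for any $t\ge0$,

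$$\Delta_n=o_P(h^{-t})\quad\Longrightarrow\quad\max_{\zeta\in\mathcal M_n}|g(W_\zeta)-g(W_{\zeta_n})|=o_P(h^{-t}). \tag{A.4}$$

*Step 2: consistency.* Choose $c,\gamma$ as in Lemma 3.3(d). Since $T_n$ and $B_n$ are $O_P(1)$, inequality (3.1) becomes

$$\Delta_n\le o_P(h^{-1/2})+O_P(1)\,m_n^2K_n/h . \tag{A.5}$$

On the event $B_n\le A$, the count $K_n$ is at most $\#\{i\le n:|x_i|>(\gamma/A)m_n\}$. Since $B_n=O_P(1)$, Lemma 3.3(c) gives $m_n^2K_n=o_P(h)$. Thus $\Delta_n=o_P(1)$ by (A.5). The first component of (A.4) with $t=0$, combined with $\hat\beta_{\zeta_n}=o_P(1)$, gives $B_n=o_P(1)$.

*Step 3: expansion.* It follows that $\max_{i\le n}|x_i|B_n/m_n\le T_nB_n=o_P(1)$, so that $P(K_n=0)\to1$. Thus $\Delta_n=o_P(h^{-1/2})$ by (A.5). Apply (A.4) with $t=1/2$ and multiply by $h^{1/2}$. The second component is statement (a), and the third is statement (b). ∎
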